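# The Slicing Gap of the Orlicz-Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether convergence in the sliced Orlicz-Wasserstein (SOW) distance implies convergence in the Orlicz-Wasserstein (OW) distance, as it does for power costs. We call the largest OW error that can survive along an SOW-convergent sequence the *slicing gap* of its limit. First, we compute the gap exactly, for every Orlicz function and every measure whose rescaled samples have a limit set $K$. It is the larger of the Hausdorff distances from $K$ to its convex hull and to the star spanned by the extreme points of that hull. Next, we prove that in dimension at least two, SOW and OW induce the same topology if and only if the Orlicz function satisfies the $\Delta_2$ condition. We then consider the standard Gaussian with the sub-Gaussian Orlicz function, where the gap is zero. The largest OW error compatible with SOW error $\varepsilon$ is nevertheless of exact order $1/\log(1/\varepsilon)$. Product Laplace laws and two-component Gaussian mixtures give examples with a positive gap.

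## 1 Introduction

Sliced distances [15] replace a multivariate transport problem by one-dimensional ones, so it matters what the replacement loses. For the Wasserstein distance of finite order, it loses nothing topologically: the sliced and unsliced distances have the same convergent sequences [1]. On a fixed ball they are Hölder equivalent [3], and the sharp exponents are now known [2, 5, 13, 19]. Hölder equivalence persists under a bound on a higher moment [11].

The Orlicz-Wasserstein (OW) distance [17, 10] replaces the $L^p$ norm of the displacement by a Luxemburg norm. It is used when small masses moved over long distances should count heavily. Tran and Nguyen [18] recently introduced its sliced version, SOW. They proved that SOW convergence implies weak convergence, and that the two are equivalent on a compact set. On a compact set, however, the topology does not depend on the Orlicz function. This leaves a basic question: on the whole space, does slicing keep the sensitivity to tails for which OW is used?

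We show that the answer is decided by convex geometry. A large light-tailed sample, rescaled by the fundamental function of the Orlicz space, often approaches a deterministic shape $K$. OW detects changes to $K$, whereas SOW detects only changes to its convex hull. One can therefore fill a concavity of $K$, or hollow out $K$ away from its extreme points, at negligible sliced cost. We prove that these two operations account for the whole loss. We make three contributions:

1. At every measure with a limit set, we characterize SOW convergence and give an exact formula for the OW error that can survive it. The Orlicz function is arbitrary.

2. We show that slicing preserves the OW topology in dimension $d\ge2$ exactly for the Orlicz functions that satisfy $\Delta_2$.

3. We find the sharp reverse inequality at the standard Gaussian for the sub-Gaussian Orlicz function, a setting used in the experiments of [18]. The inequality is logarithmic, so no Hölder bound holds there.

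Three earlier results are closest to ours. Zighem [19, Proposition 4.5] shows that $\mathrm W_\infty$ and its sliced version induce different topologies. For a finite-valued Orlicz function, such a failure can come only from the tails, and we determine its size. Letrouit and Mérigot [11, Proposition 1.10] show that, for integer $p$, the sliced and unsliced $p$-Wasserstein distances are not *uniformly* equivalent under a $p$-th moment bound. Here continuity fails at a single fixed measure. Cholaquidis [6] obtains a logarithmic modulus for $\mathrm W_1$ on a ball when a cap of directions is missing. Our logarithmic modulus occurs with all directions observed.

**Organization.** Section 2 collects the facts we need. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The Appendices contain the proofs.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a closed ball, $A^\delta=A+B(0,\delta)$, and $d_H$ for the Hausdorff distance. The uniform law on $\mathbb S^{d-1}$ is $\sigma$, and $\mu^\theta$ is the image of $\mu$ under $x\mapsto\theta\cdot x$. Both the standard Gaussian measure and its density are denoted by $\gamma$. A *star set* is a nonempty compact set $A$ containing the segment $[0,x]$ for every $x\in A$. For such a set and $\delta>0$, let
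$$g_{A,\delta}(x)=\inf\{t>0:x\in tA^\delta\}.$$
For $t>0$, we have $x\in tA^\delta$ if and only if $g_{A,\delta}(x)\le t$.

## 2 Background

**Orlicz norms.** An Orlicz function is a convex, strictly increasing $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$. For a random vector $Z$, let $\|Z\|_\phi=\inf\{\lambda>0:\mathbb E\phi(\|Z\|/\lambda)\le1\}$. The fundamental function $\omega_\phi(u)=1/\phi^{-1}(1/u)$ is the norm of the indicator of an event of probability $u$. Hence
$$\|Z\|_\phi\ge s\,\omega_\phi\big(\mathbb P(\|Z\|\ge s)\big),\qquad s>0.\tag{1}$$
The class $\mathcal P_\phi(\mathbb R^d)$ consists of the laws with $\int\phi(\|x\|/\lambda)\,d\mu<\infty$ for some $\lambda>0$, and $\mathcal P_\phi^{\rm all}(\mathbb R^d)$ of those for which this holds for all $\lambda>0$. The function $\phi$ satisfies $\Delta_2$ if $\limsup_{t\to\infty}\phi(2t)/\phi(t)<\infty$. In that case the two classes coincide.

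**OW and SOW distances.** Let $\mathrm W_\phi(\mu,\nu)$ be the infimum of $\|X-Y\|_\phi$ over all couplings of $\mu$ and $\nu$. For $p\in[1,\infty)$, set
$$\mathrm{SOW}_{\phi,p}^p(\mu,\nu)=\int \mathrm W_\phi^p(\mu^\theta,\nu^\theta)\,d\sigma(\theta),\qquad \overline{\mathrm W}_\phi(\mu,\nu)=\sup_\theta \mathrm W_\phi(\mu^\theta,\nu^\theta).$$
We use the following facts from [18, Sections 3.1–3.2 and Lemmas 5–6].

- **(F1)** Both $\mathrm{SOW}_{\phi,p}$ and $\mathrm W_\phi$ are metrics on $\mathcal P_\phi$, and $\mathrm{SOW}_{\phi,p}\le\overline{\mathrm W}_\phi\le\mathrm W_\phi$. On the line, the quantile coupling is optimal.
- **(F2)** $\mathrm{SOW}_{\phi,p}(\nu_n,\mu)\to0$ if and only if $\overline{\mathrm W}_\phi(\nu_n,\mu)\to0$. This implies the weak convergence $\nu_n\rightharpoonup\mu$.
- **(F3)** The map $\theta\mapsto\mathrm W_\phi(\mu^\theta,\nu^\theta)$ is Lipschitz with constant $\mathrm W_\phi(\mu,\delta_0)+\mathrm W_\phi(\nu,\delta_0)$. Moreover, $\mathrm W_\phi(\nu,\delta_0)\le C_{d,p}\,\mathrm{SOW}_{\phi,p}(\nu,\delta_0)$.

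## 3 The Slicing Gap

### 3.1 Definition

**Definition 1.** The *slicing modulus* and the *slicing gap* of $\mu\in\mathcal P_\phi(\mathbb R^d)$ are
$$\Lambda_\mu(\varepsilon)=\sup\{\mathrm W_\phi(\nu,\mu):\nu\in\mathcal P_\phi,\ \mathrm{SOW}_{\phi,p}(\nu,\mu)\le\varepsilon\},\qquad \mathrm{Gap}_\phi(\mu)=\lim_{\varepsilon\downarrow0}\Lambda_\mu(\varepsilon).$$

Equivalently, the gap is the supremum of $\limsup_n\mathrm W_\phi(\nu_n,\mu)$ over sequences converging to $\mu$ in SOW. By (F2), it does not depend on $p$. To compute it, we describe tails from above and from below.

**Definition 2.** A sequence $(\nu_n)$ of probability measures is *confined by* a star set $A$ if, for every $\delta>0$,
$$\lim_{T\to\infty}\limsup_{n\to\infty}\int_{\{g_{A,\delta}>T\}}\phi(g_{A,\delta})\,d\nu_n=0.$$
It *reaches* a point $x$ if, for every $\delta>0$, there are $c,T,n_0>0$ such that
$$\phi(t)\,\nu_n\big(tB(x,\delta)\big)\ge c\qquad\text{for all }t\ge T,\ n\ge n_0.$$
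It reaches a set if it reaches each of its points. A star set $K$ is the *limit set* of $\mu$ if the constant sequence $\mu$ is confined by $K$ and reaches $K$.

**Remark 1.** This is an analytic form of the classical limit set of a sample cloud [9, 7, 14]. Let $X_i$ be i.i.d. with law $\mu$. If $\omega_\phi(1/n)\{X_1,\dots,X_n\}$ converges almost surely in $d_H$ to a star set $K$, then $K$ is the limit set of $\mu$. This fact and the uniqueness of $K$ are proved in Lemma 1.

### 3.2 Geometric Properties

Define the *skeleton* of a star set $K$ by
$$\operatorname{sk}K=\text{the closure of }\bigcup\{[0,x]:x\text{ is an extreme point of }\operatorname{conv}K\}.$$
It is a star set, and $\operatorname{sk}K\subset K\subset\operatorname{conv}K$. The two outer sets describe SOW convergence completely.

**Proposition 1.** *Let $\mu$ have limit set $K$, and let $\nu_n\in\mathcal P_\phi(\mathbb R^d)$. Then $\mathrm{SOW}_{\phi,p}(\nu_n,\mu)\to0$ if and only if $\nu_n\rightharpoonup\mu$ and the sequence $(\nu_n)$ is confined by $\operatorname{conv}K$ and reaches $\operatorname{sk}K$.*

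Our main result measures the freedom that this leaves.

**Theorem 1.** *Let $\phi$ be any Orlicz function, and let $\mu$ have limit set $K$. Then*
$$\mathrm{Gap}_\phi(\mu)=\max\big\{d_H(K,\operatorname{conv}K),\ d_H(K,\operatorname{sk}K)\big\}.$$
*In particular, SOW convergence to $\mu$ implies OW convergence if and only if $K$ is convex and equals its skeleton.*

The role of extreme points parallels that of exposed points in the Gärtner–Ellis theorem [8]: a thin cap localizes the mass of a half-space. The main work is to turn such rough tail estimates into an exact coupling with the sharp constant. We construct that coupling in Appendix A and prove both results in Appendix B.

### 3.3 Topological Properties

We next identify the Orlicz functions for which the gap vanishes at every measure.

**Theorem 2.** *Let $d\ge2$ and $p\in[1,\infty)$.*

1. *Every $\mu\in\mathcal P_\phi^{\rm all}(\mathbb R^d)$ has $\mathrm{Gap}_\phi(\mu)=0$.*
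2. *The metrics $\mathrm{SOW}_{\phi,p}$ and $\mathrm W_\phi$ induce the same topology on $\mathcal P_\phi(\mathbb R^d)$ if and only if $\phi$ satisfies $\Delta_2$.*

For $\phi(t)=t^p$, this recovers the topological equivalence in [1]. The proof is in Appendix C. Its counterexample hides a small atom under the density of every projection, a device used on a ball in [19, Section 4.2].

### 3.4 Quantitative Properties

Even when the gap is zero, OW can be exponentially larger than SOW.

**Theorem 3.** *Let $d\ge2$, $p\in[1,\infty)$ and $\phi(t)=e^{t^2}-1$. There are $c,C>0$, depending only on $d$ and $p$, such that*
$$\frac{c}{\log(1/\varepsilon)}\le\Lambda_\gamma(\varepsilon)\le\frac{C}{\log(1/\varepsilon)},\qquad 0<\varepsilon\le\tfrac12.$$

The same holds for the function $\phi_2=\phi/(e-1)$ of [18], since the two norms are equivalent. The upper bound assumes no regularity of the competing measure. The lower bound comes from the smooth densities
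$$\nu_R(x)=\Big(1+e^{-\|x-Re_1\|^2/2}\sin(Rx_2)\Big)\gamma(x).\tag{2}$$
Every projection of $\nu_R$ has a density within a factor $1\pm e^{-R^2/4}$ of the Gaussian one, yet $\mathrm W_\phi(\nu_R,\gamma)\ge cR^{-2}$ for large $R$. The proof is in Appendix D.

## 4 Examples

Let $\phi(t)=e^{t^\alpha}-1$ with $\alpha\ge1$. Suppose that $\mu$ has a density $f$ with
$$-\log f(x)=J(x)^\alpha+o(\|x\|^\alpha)\qquad\text{as }\|x\|\to\infty,$$
where $J$ is continuous, positively homogeneous of degree one, and positive off the origin. Then $K=\{J\le1\}$ is the limit set of $\mu$. Indeed, $g_{K,\delta}\le aJ$ for some $a=a(\delta)<1$, which gives confinement. Every ball centered in $K$ contains a ball $B'\not\ni0$ with $\max_{B'}J<1$, and $\mu(tB')\ge e^{-t^\alpha}$ for large $t$. Thus $\mu$ reaches $K$.

**Norm-based densities.** If $J$ is a norm, the gap vanishes exactly when the extreme points of its unit ball are dense in its unit sphere. This holds for strictly convex norms. It fails for polyhedral norms when $d\ge2$.

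**Product Laplace law.** Take $\alpha=1$ and $f(x)=2^{-d}e^{-\|x\|_1}$. Then $K$ is the $\ell^1$ ball and $\operatorname{sk}K=\bigcup_j[-e_j,e_j]$. For $x\in K$,
$$\operatorname{dist}(x,\operatorname{sk}K)^2=\|x\|^2-\|x\|_\infty^2\le\|x\|_\infty-\|x\|_\infty^2\le\tfrac14,$$
with equality at $(e_1+e_2)/2$. The gap is therefore exactly $1/2$ in every dimension $d\ge2$.

**Gaussian mixtures.** Take $\alpha=2$ and a mixture of two Gaussians with positive weights and positive definite covariances $\Sigma_1,\Sigma_2$. Then $J^2=\min(q_1,q_2)$, where $q_i(x)=x^\top\Sigma_i^{-1}x/2$. *The gap is zero if and only if $\Sigma_1\preceq\Sigma_2$ or $\Sigma_2\preceq\Sigma_1$.*

Indeed, if the covariances are ordered, then $K$ is an ellipsoid. Otherwise $q_1-q_2$ is indefinite, so it has a zero with nonzero gradient. There $J^2$ has a concave kink, and so $K$ is not convex. In this case the proof of Theorem 1 shows that SOW misses a single distant outlier that OW detects.

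## 5 Conclusion

Slicing preserves OW convergence for all measures exactly under the $\Delta_2$ condition. For other Orlicz functions, the loss at a measure with a limit set is an explicit Hausdorff distance. At the Gaussian with the sub-Gaussian cost, the loss vanishes, but only at a logarithmic rate. We have not computed the gap for measures without a limit set, and we have not tracked the dependence of the constants in Theorem 3 on the dimension.

# Appendix to "The Slicing Gap of the Orlicz-Wasserstein Distance"

## A Basic Properties and a Coupling Bound

### A.1 Properties of limit sets

**Lemma 1.**

1. *The set of points reached by a sequence is closed, and it contains $[0,x]$ whenever it contains $x$.*
2. *If $\mu$ has limit set $K$, then $\phi(t)\mu(\mathbb R^d\setminus tK^\delta)\to0$ for every $\delta>0$. Hence $\mu$ reaches no point outside $K$, and $K$ is unique.*
3. *If moreover $K\ne\{0\}$, then $\phi(at)/\phi(t)\to\infty$ for every $a>1$. Consequently, $t\,\omega_\phi(c/\phi(t))\to1$ for every $c>0$.*
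4. *The assertion of Remark 1 about sample clouds holds.*

*Proof.* (1) Closedness is immediate. For $0<s\le1$, use $tB(sx,\delta)\supset stB(x,\delta)$ and $\phi(t)\ge\phi(st)$.

(2) The quantity is at most $\int_{\{g_{K,\delta}>t\}}\phi(g_{K,\delta})\,d\mu$.

(3) Let $x\in K$ have maximal norm. For small $\delta$, the ball $aB(x,\delta)$ misses $K^\delta$. Thus $\phi(t)\mu(atB(x,\delta))\to0$, while $\phi(at)\mu(atB(x,\delta))$ is eventually bounded below. This proves the first claim. It follows that $t/a\le\phi^{-1}(\phi(t)/c)\le at$ for large $t$, which proves the second.

(4) Put $r_n=\phi^{-1}(n)$. Almost surely, $X_n\in r_nK^\delta$ for all large $n$. The second Borel–Cantelli lemma gives $\sum_n\mu(\phi(g_{K,\delta})>n)<\infty$, so $\phi(g_{K,\delta})$ is integrable. For $x\in K$, the sample meets $r_nB(x,\delta/2)$ with probability tending to one. Hence $n\mu(r_nB(x,\delta/2))\ge1/2$ for large $n$. By concavity of $\phi^{-1}$, we have $r_{n+1}/r_n\to1$. So for large $n$ this ball lies in $tB(x,\delta)$ for all $t\in[r_n,r_{n+1}]$, and $\mu$ reaches $x$. ∎

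### A.2 Merging two partial couplings

The next lemma is a version for measures of the Mendelsohn–Dulmage matching theorem [12].

**Lemma 2.** *Let $\pi_1,\pi_2$ be measures on $\mathbb R^d\times\mathbb R^d$, and let $S,S'$ be Borel sets. Suppose that $\pi_1$ has first marginal $\mu|_S$ and second marginal at most $\nu$. Suppose that $\pi_2$ has second marginal $\nu|_{S'}$ and first marginal at most $\mu$. Then some measure $\pi\le\pi_1+\pi_2$ has first marginal between $\mu|_S$ and $\mu$, and second marginal between $\nu|_{S'}$ and $\nu$.*

*Proof.* Consider functions $a,b$ with values in $[0,1]$. Let $Pa$ be the $\nu$-density of the second marginal of $a(x)\pi_1$. Let $Qb$ be the $\mu$-density of the first marginal of $b(y)\pi_2$. Both take values in $[0,1]$, and the maps $P,Q$ preserve order and monotone limits. Define
$$a_0=0,\qquad b_k=\mathbf 1_{S'}(1-Pa_k),\qquad a_{k+1}=\mathbf 1_S(1-Qb_k).$$
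By induction, $a_k$ increases and $b_k$ decreases. Let $a,b$ be their limits, and put $\pi=a(x)\pi_1+b(y)\pi_2$. Its first marginal has density $a+Qb$, which equals $1$ on $S$ and $Qb\le1$ elsewhere. The second marginal is treated in the same way. ∎

### A.3 The coupling bound

**Proposition 2.** *Let $d\ge1$, let $\mu$ have limit set $K$, and let $A\subset K\subset A'$ be star sets. Suppose that $\nu_n\rightharpoonup\mu$, and that $(\nu_n)$ is confined by $A'$ and reaches $A$. Then*
$$\limsup_n\mathrm W_\phi(\nu_n,\mu)\le\Delta:=\max\{d_H(A,K),d_H(K,A')\}.$$

*Proof.* Fix $\delta>0$ and put $\lambda=\Delta+5\delta$. The *cost* of a measure on $\mathbb R^d\times\mathbb R^d$ will mean the integral of $\phi(\|x-y\|/\lambda)$. It suffices to construct, for all large $n$, a coupling of $\mu$ and $\nu_n$ with cost at most $1$.

Choose finite sets $\mathcal N\subset K$ and $\mathcal N_A\subset A$ such that the $\delta$-balls around their points cover $K$ and $A$, respectively. Let $N=|\mathcal N|$. There are $c\in(0,1]$ and $T>0$ such that, for all large $n$ and all $t\ge T$,
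$$\mu(tB(a,\delta))\ge\frac c{\phi(t)}\quad(a\in\mathcal N),\qquad \nu_n(tB(a,\delta))\ge\frac c{\phi(t)}\quad(a\in\mathcal N_A).\tag{3}$$
Put $\eta=c/(24N)$, $g=g_{K,\delta}$ and $g'=g_{A',\delta}$. Fix $t\ge T$ so large that, for all large $n$,
$$\int_{\{g>t\}}\phi(g)\,d\mu\le c\eta,\qquad\int_{\{g'>t\}}\phi(g')\,d\nu_n\le c\eta.\tag{4}$$

**Matching the tails.** Let $g(x)>t$. Since $x/g(x)\in K^\delta$, some $a\in\mathcal N_A$ lies within $\Delta+2\delta$ of $x/g(x)$. Take the first such $a$ in a fixed enumeration. Send $x$ to a point drawn from $\nu_n$ conditioned on $g(x)B(a,\delta)$.

This defines a measure $\pi_1$ with first marginal $\mu|_{\{g>t\}}$. By (3), the conditional law is at most $c^{-1}\phi(g(x))\,\nu_n$. By (4), the second marginal of $\pi_1$ is therefore at most $\eta\nu_n$. The displacement is at most $\lambda g(x)$, so $\pi_1$ has cost at most $\eta$. Its mass is at most $\eta/\phi(t)$.

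Construct $\pi_2$ in the same way from $\nu_n|_{\{g'>t\}}$, using $\mathcal N$ and $\mu$. Lemma 2 gives a measure $\pi$ with cost at most $2\eta$ and mass at most $2\eta/\phi(t)$. Write its marginals as $(1-u)\mu$ and $(1-v)\nu_n$. Then $0\le u,v\le1$, the function $u$ vanishes outside $tK^\delta$, and $v$ vanishes outside $t(A')^\delta$.

**Matching the bulk.** Fix $s\in(0,\delta t]$ with $\phi(s/\lambda)\le1/2$. By Skorokhod's representation theorem, for large $n$ there is a coupling $\kappa_0$ of $\mu$ and $\nu_n$ with $\kappa_0(\|x-y\|>s)\le\eta/\phi(t)$. Set
$$\kappa=u(x)v(y)\mathbf 1_{\{\|x-y\|\le s\}}\,\kappa_0.$$
Its marginals are at most $u\mu$ and $v\nu_n$. Its cost is at most $1/2$, and its mass is at least $1-5\eta/\phi(t)$.

Let $\alpha$ and $\beta$ be the parts of $\mu$ and $\nu_n$ left unmatched by $\pi+\kappa$. They are supported on $tK^\delta$ and $t(A')^\delta$, and they have the same mass $m\le5\eta/\phi(t)$. If $m=0$ we are done, so assume $m>0$.

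**Routing the remainder.** Matching $\alpha$ directly to $\beta$ could be too expensive, so we pass this mass along chains of short moves. For $a\in\mathcal N$, (3) gives
$$\kappa\big(tB(a,\delta)\times\mathbb R^d\big)\ge(c-5\eta)/\phi(t)\ge Nm.$$
Let $\kappa_a$ be the restriction of $\kappa$ to this set, normalized to have mass one. Then $m\sum_a\kappa_a\le\kappa$.

Join two points of $\mathcal N$ if their distance is at most $2\delta$. This graph is connected because $K$ is connected. Draw $(x,y)$ from $\alpha\otimes\beta/m^2$. By a fixed rule, choose a path of distinct vertices $a_1,\dots,a_\ell$ with
$$\|x-ta_1\|\le2\delta t,\qquad\|y-ta_\ell\|\le(\Delta+2\delta)t.$$
Draw $(x_i,y_i)$ from $\kappa_{a_i}$, and put $x_0=x$ and $y_{\ell+1}=y$. Define
$$\kappa^-=m\,\mathbb E\sum_{i=1}^{\ell}\delta_{(x_i,y_i)},\qquad\kappa^+=m\,\mathbb E\sum_{i=0}^{\ell}\delta_{(x_i,y_{i+1})}.$$
Since the vertices are distinct, $\kappa^-\le m\sum_a\kappa_a\le\kappa$. The marginals of $\kappa^+-\kappa^-$ are $\alpha$ and $\beta$. Hence $\pi+\kappa-\kappa^-+\kappa^+$ is a coupling of $\mu$ and $\nu_n$.

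For $1\le i\le\ell$, we have $\|x_i-ta_i\|\le\delta t$ and $\|y_i-ta_i\|\le2\delta t$. Thus $\|x_i-y_{i+1}\|\le\lambda t$ for $0\le i\le\ell$. The total cost is at most
$$2\eta+\tfrac12+(N+1)m\phi(t)\le\tfrac12+(5N+7)\eta\le1.\qquad∎$$

## B Proofs for Geometric Properties

Write $H=\operatorname{conv}K$, $E=\operatorname{sk}K$ and $h(\theta)=\max_{x\in K}\theta\cdot x\ge0$.

### B.1 Proof of Proposition 1

**Sufficiency.** A linear functional attains its extrema over $H$ at extreme points. So $E$, $K$ and $H$ have the same projection in a direction $\theta$, an interval $I$ containing $0$.

We have $g_{I,\delta}(\theta\cdot y)\le g_{H,\delta}(y)\le g_{K,\delta}(y)$, and $B(x,\delta)$ projects onto $B(\theta\cdot x,\delta)$. Therefore $\mu^\theta$ has limit set $I$, and $(\nu_n^\theta)$ is confined by $I$ and reaches $I$. Proposition 2 on the line gives $\mathrm W_\phi(\nu_n^\theta,\mu^\theta)\to0$. Proposition 2 in $\mathbb R^d$ shows that $\mathrm W_\phi(\nu_n,\mu)$ is bounded. Dominated convergence now gives SOW convergence.

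**Necessity.** Weak convergence follows from (F2). For a fixed direction $\theta$, let $U$ and $V_n$ be the quantile functions of $\mu^\theta$ and $\nu_n^\theta$, viewed as random variables on $(0,1)$. By (F1) and (F2), $\|U-V_n\|_\phi\to0$. By convexity,
$$\mathbb E\phi(a|U-V_n|)\to0\qquad\text{for every }a>0.\tag{5}$$

*Confinement.* Fix $\delta>0$. The open half-spaces $\{z:\theta\cdot z>h(\theta)+\delta/2\}$ cover the compact boundary of $H^\delta$. Choose a finite subcover, with directions $\theta_i$. Its complement is convex, contains $0$ and misses that boundary, so it lies in $H^\delta$. Hence
$$g_{H,\delta}(y)\le\max_i\frac{(\theta_i\cdot y)_+}{h(\theta_i)+\delta/2}.\tag{6}$$
For each direction $\theta=\theta_i$, convexity gives
$$\phi\Big(\frac{(V_n)_+}{h(\theta)+\delta/2}\Big)\le\phi\Big(\frac{U_+}{h(\theta)+\delta/4}\Big)+\phi\Big(\frac{|U-V_n|}{\delta/4}\Big).$$
The first term on the right is integrable, because $(\theta\cdot x)_+\le(h(\theta)+\delta/4)\,g_{K,\delta/4}(x)$. The second tends to zero in $L^1$ by (5). After discarding finitely many $n$, the left side is thus uniformly integrable. Uniform integrability depends only on the laws and is preserved by finite maxima. By (6), $(\nu_n)$ is confined by $H$.

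*Reaching the skeleton.* By Lemma 1(1), it suffices to treat an extreme point $x$ of $H$. Fix $\delta>0$. The compact set $\operatorname{conv}\{z\in H:\|z-x\|\ge\delta/2\}$ does not contain $x$. By separation, there are a direction $\theta$ and $\eta\in(0,\delta/2)$ such that every $z\in H$ with $\theta\cdot z\ge\theta\cdot x-3\eta$ lies in $B(x,\delta/2)$.

It follows that every $z\in H^\eta$ with $\theta\cdot z\ge\theta\cdot x-2\eta$ lies in $B(x,\delta)$. Consequently,
$$\nu_n(tB(x,\delta))\ge\mu(tB(x,\eta))-\mathbb P(|U-V_n|>\eta t)-\nu_n(g_{H,\eta}>t).$$
For $t\ge T$, Markov's inequality yields
$$\phi(t)\nu_n(tB(x,\delta))\ge\phi(t)\mu(tB(x,\eta))-\mathbb E\phi\Big(\frac{|U-V_n|}\eta\Big)-\int_{\{g_{H,\eta}>T\}}\phi(g_{H,\eta})\,d\nu_n.$$
Since $x\in K$, the first term is at least some $c>0$ for large $t$. By (5) and confinement, the other two terms are each at most $c/3$ once $T$, and then $n$, are large. ∎

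### B.2 Proof of Theorem 1

The upper bound follows from Proposition 1 and from Proposition 2 with $A=E$ and $A'=H$. For the lower bounds we may assume $K\ne\{0\}$, so Lemma 1(3) applies.

**Filling a concavity.** Suppose that $\Delta_1=d_H(K,H)>0$, and take $z\in H$ at distance $\Delta_1$ from $K$. For large $n$, set
$$q_n=1/\phi(n),\qquad\nu_n=(1-q_n)\mu+q_n\delta_{nz}.$$
This sequence converges weakly to $\mu$ and reaches $K$. For every $\delta>0$ we have $g_{H,\delta}(z)<1$, so $q_n\phi(g_{H,\delta}(nz))\to0$ by Lemma 1(3). The sequence is therefore confined by $H$. By Proposition 1, it converges to $\mu$ in SOW.

Fix $\delta\in(0,\Delta_1)$, and let $(X,Y)$ be any coupling of $\mu$ and $\nu_n$. By Lemma 1(2), the event $\{Y=nz,\ X\in nK^\delta\}$ has probability at least $q_n/2$ for large $n$. On this event, $\|X-Y\|\ge n(\Delta_1-\delta)$. By (1) and Lemma 1(3),
$$\liminf_n\mathrm W_\phi(\nu_n,\mu)\ge\lim_n n(\Delta_1-\delta)\,\omega_\phi(q_n/2)=\Delta_1-\delta.$$
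Thus the gap is at least $\Delta_1$.

**Hollowing out.** Suppose that $\Delta_2=d_H(K,E)>0$. Take $z\in K$ at distance $\Delta_2$ from $E$, and fix $\delta\in(0,\Delta_2/2)$. By Lemma 1(2), we can choose $\eta_n\downarrow0$ so slowly that $\phi(n)\mu(\mathbb R^d\setminus nK^{\eta_n})\to0$. Put
$$F_n=\{y\in K^{\eta_n}:\operatorname{dist}(y,E)\ge\delta\}.$$
Obtain $\nu_n$ from $\mu$ by moving all the mass of $nF_n$ to the origin. Since $0\in E$, this mass tends to zero, so $\nu_n\rightharpoonup\mu$. Moving mass to the origin preserves confinement by $H$.

We check that $(\nu_n)$ reaches $E$. Let $x\ne0$ be an extreme point of $H$. The ray $[0,\infty)x$ meets $K$ exactly in $[0,x]\subset E$, so it misses $\bigcap_nF_n$. The sets $F_n$ are compact and decreasing, so the ray misses some $F_{n_0}$. By compactness again, the cone $[0,\infty)B(x,r)$ misses $F_{n_0}$ for some $r>0$. On this cone $\nu_n\ge\mu$ for all $n\ge n_0$, and hence $(\nu_n)$ reaches $x$. By Lemma 1(1) it reaches $E$. Proposition 1 now gives SOW convergence.

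On the other hand,
$$\mu(nB(z,\delta))\ge c/\phi(n),\qquad\nu_n(\mathbb R^d\setminus nE^\delta)\le\mu(\mathbb R^d\setminus nK^{\eta_n})=o(1/\phi(n)).$$
For large $n$, every coupling therefore moves mass at least $c/(2\phi(n))$ over a distance at least $n(\Delta_2-2\delta)$. By (1) and Lemma 1(3), the gap is at least $\Delta_2-2\delta$. Letting $\delta\downarrow0$ finishes the proof. ∎

## C Proof of Theorem 2

Since $g_{\{0\},\delta}(x)=\|x\|/\delta$, every $\mu\in\mathcal P_\phi^{\rm all}$ has limit set $\{0\}$. Theorem 1 gives the first assertion. Under $\Delta_2$ it applies to all of $\mathcal P_\phi$, and by (F1) the topologies agree.

Now suppose that $\Delta_2$ fails. For $k\ge1$, choose $t_k$ with $\phi(t_k)\ge2$ and $\phi(2t_k)\ge4^k\phi(t_k)$. Put
$$q_k=\frac{2^{-k}}{\phi(t_k)},\qquad m_k=\frac1{\phi(2t_k)}\le2^{-k}q_k,\qquad z_k=\frac{t_k}2(e_1+e_2).$$
Let $\rho_k$ be the uniform law on $[0,t_ke_1]\cup[0,t_ke_2]$, and define
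$$\mu=\Big(1-\sum_kq_k\Big)\delta_0+\sum_kq_k\rho_k,\qquad\nu_k=\mu+m_k(\delta_{z_k}-\delta_0).$$
These are probability measures in $\mathcal P_\phi$, because $\sum_kq_k\le1/2$ and $\int\phi(\|x\|)\,d\mu\le1$. The point $z_k$ is at distance $t_k/2$ from the support of $\mu$. By (1),
$$\mathrm W_\phi(\nu_k,\mu)\ge\tfrac12t_k\,\omega_\phi(m_k)=\tfrac14.$$

Fix a direction $\theta$. By symmetry we may assume $\theta_1\ge|\theta_2|$. If $\theta_1=0$, the projections coincide. Otherwise $w=\theta\cdot z_k$ lies in $[0,t_k\theta_1]$, and
$$\mu^\theta\ge m_k\delta_0+a\,\mathrm{Leb}|_{[0,w]},\qquad a=q_k/(2t_k).$$
The measure on the right has mass at most $q_k$. Couple it monotonically with $a\,\mathrm{Leb}|_{[0,w]}+m_k\delta_w$, and leave the rest of $\mu^\theta$ in place. This is a coupling of $\mu^\theta$ and $\nu_k^\theta$.

The two quantile functions involved are $(u-m_k)_+/a$ and $\min(u/a,w)$. They differ by at most $m_k/a\le2^{1-k}t_k$. Therefore
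$$\mathrm W_\phi(\nu_k^\theta,\mu^\theta)\le2^{1-k}t_k\,\omega_\phi(q_k)\le2^{1-k}.$$
Thus $\nu_k\to\mu$ in SOW but not in OW. ∎

## D Proof of Theorem 3

In this appendix $\phi(t)=e^{t^2}-1$. Constants depend only on $d$ unless stated otherwise. For the upper bound, we smooth the competing measure at a scale that grows with the distance from the origin. We then compare its density pointwise with $\gamma$.

### D.1 From density ratios to couplings

We use two classical results.

- *Gaussian isoperimetry* [4]. For closed $G$ and $r>0$, we have $\gamma(G^r)\ge\Phi(\Phi^{-1}(\gamma(G))+r)$, where $\Phi$ is the standard normal distribution function.
- *Strassen's theorem* [16]. Let $\Gamma\subset\mathbb R^d\times\mathbb R^d$ be closed. Suppose that $\rho(F)\le\gamma\{x:(x,y)\in\Gamma\text{ for some }y\in F\}$ for all closed $F$. Then some coupling of $\gamma$ and $\rho$ is concentrated on $\Gamma$.

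**Lemma 3.** *Let $d\ge1$ and let $\eta>0$ be sufficiently small. If a probability density $\rho$ satisfies $|\log(\rho(x)/\gamma(x))|\le\eta(1+\|x\|^2)$ for all $x$, then $\mathrm W_\phi(\rho,\gamma)\le C\eta$.*

*Proof.* Put $s_\pm=(1\mp2\eta)^{-1/2}$. A change of variables gives, for every Borel set $F$,
$$e^{-C_0\eta}\gamma(F/s_-)\le\rho(F)\le e^{C_0\eta}\gamma(F/s_+).\tag{7}$$
The derivative of $\log\Phi$ is at least some $c_0>0$ on $(-\infty,2]$. For $r\le1$, isoperimetry therefore implies
$$\gamma(G^r)\ge e^{c_0r}\gamma(G)\ \text{ if }\gamma(G)\le\tfrac23,\qquad1-\gamma(G^r)\le e^{-c_0r}(1-\gamma(G))\ \text{ if }\gamma(G)\ge\tfrac13.$$

Take $r=C_0\eta/c_0$, and let $F$ be closed. If $\gamma(F/s_+)\le2/3$, then (7) gives $\rho(F)\le\gamma((F/s_+)^r)$. Otherwise $\gamma(F/s_-)\ge1/3$, since the two dilated Gaussians are within $1/3$ in total variation for small $\eta$. Applying the left inequality of (7) to the complement of $F$ then gives $\rho(F)\le\gamma((F/s_-)^r)$.

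By Strassen's theorem, there are $X\sim\gamma$ and $Y\sim\rho$ with $\min_\pm\|X-Y/s_\pm\|\le r$. Hence $\|X-Y\|\le C\eta(1+\|X\|)$, which proves the lemma. ∎

### D.2 The mass of distant balls

We first fix two test functions. Let $k$ be the squared modulus of the characteristic function of a smooth density supported in $B(0,1/2)$. It is a Schwartz function with $0\le k\le1=k(0)$, and its Fourier transform is supported in $B(0,1)$. Choose $D=D(d)\ge8$ so large that
$$k_-(w)=(1-\|w\|^2)\,k(Dw/8),\qquad k_+(w)=2k(w/D)$$
satisfy $k_-\le\mathbf 1_{B(0,1)}\le k_+$ and $\int k_->0$. Their Fourier transforms are supported in $B(0,D/8)$.

**Lemma 4.** *Let $\overline{\mathrm W}_\phi(\nu,\gamma)\le\varepsilon$ with $\varepsilon$ sufficiently small, and put $L=\log(1/\varepsilon)$. If $R=\|x\|\ge\sqrt L$ and $DR/L\le r\le8DR/L$, then*
$$r^{-d}\nu(B(x,r))=\exp\big(-R^2/2+O(R^2/L)\big).$$

*Proof.* **Laplace transform.** Every projection of $\nu$ is the law of $G+Z$, with $G$ standard normal and $\mathbb Ee^{Z^2/\varepsilon^2}\le2$. For $a\ge0$, this gives $\mathbb Ee^{a|Z|/\varepsilon}\le2e^{a^2/4}$. By Hölder's inequality,
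$$\mathbb Ee^{a(G+Z)}\le\big(\mathbb Ee^{aG/(1-\varepsilon)}\big)^{1-\varepsilon}\big(2e^{a^2/4}\big)^\varepsilon,\qquad\mathbb Ee^{(1-\varepsilon)aG}\le\big(\mathbb Ee^{a(G+Z)}\big)^{1-\varepsilon}\big(2e^{a^2/4}\big)^\varepsilon.$$
Let $M(z)=e^{-z\cdot z/2}\int e^{z\cdot y}\,d\nu(y)$, where the dot product is extended bilinearly to $\mathbb C^d$. Then $M$ is entire, and
$$|\log M(u)|\le2\varepsilon(1+\|u\|^2),\qquad u\in\mathbb R^d.\tag{8}$$

**Tilting.** Let $\tau$ be the image of the finite measure $e^{x\cdot y-R^2/2}\,d\nu(y)$ under $y\mapsto y-x$. Then
$$\int e^{z\cdot w}\,d\tau(w)=M(x+z)\,e^{z\cdot z/2}.\tag{9}$$
On $B(x,r)$, the weight $e^{x\cdot y-R^2/2}$ equals $\exp(R^2/2+O(R^2/L))$. Also $1\le r\sqrt L\le8DR/\sqrt L$, so $r^d=L^{-d/2}e^{O(R^2/L)}$. It therefore suffices to show that
$$\tau(B(0,r))=L^{-d/2}e^{O(R^2/L)}.\tag{10}$$

*Case 1: $R\le\varepsilon^{-1/4}$.* Fix a unit vector $v$, and put $f(\zeta)=(M(x+\zeta v)-1)e^{-\zeta^2}$. For real $a$, (8) gives $|\log M(x+av)|\le6\sqrt\varepsilon(1+a^2)$. Moreover, $|M(u+ibv)|\le M(u)e^{b^2/2}$ for real $u$ and $b$. Hence
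$$|f(a)|\le Ce^{-L/2},\qquad|f(a+ib)|\le Ce^{3b^2/2}.$$
Apply Hadamard's three-lines theorem on the strip $0\le b\le\sqrt L$. For $0\le b\le\sqrt L/8$, it gives
$$|f(ib)|\le C\exp\big(-\tfrac78\cdot\tfrac L2+\tfrac18\cdot\tfrac{3L}2\big)=C\varepsilon^{1/4}.$$
By (9), the Fourier transforms of $\tau$ and $\gamma$ differ by at most $C\varepsilon^{1/4}$ on $B(0,\sqrt L/8)$.

For $s\ge D/\sqrt L$, the Fourier transforms of $k_\pm(\cdot/s)$ are supported in this ball, and their $L^1$ norms do not depend on $s$. Therefore
$$\Big|\int k_\pm(w/s)\,d(\tau-\gamma)(w)\Big|\le C\varepsilon^{1/4}.$$
Using $k_+$ with $s=r$ gives $\tau(B(0,r))\le Cr^d$. For the lower bound, note that $s^{-d}\int k_-(w/s)\,d\gamma\to(2\pi)^{-d/2}\int k_->0$ as $s\to0$. Using $k_-$ with $s=D/\sqrt L\le r$ thus gives $\tau(B(0,r))\ge cL^{-d/2}$. This proves (10).

*Case 2: $R>\varepsilon^{-1/4}$.* The total mass of $\tau$ is $M(x)=e^{O(\varepsilon R^2)}$. Since $r\le R$, Chernoff's bound with $z=\pm(r/\sqrt d)e_j$ in (9) gives
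$$\tau(\|w\|>r)\le2d\exp\big(-r^2/(2d)+C\varepsilon R^2\big).$$
As $r^2\ge R^2/L^2$, this is at most $M(x)/2$ for small $\varepsilon$. Hence $M(x)/2\le\tau(B(0,r))\le M(x)$. Since $\log L\le R^2/L$ in this case, (10) follows. ∎

### D.3 The upper bound

First suppose that $\overline{\mathrm W}_\phi(\nu,\gamma)\le\varepsilon$ with $\varepsilon$ small, and put $L=\log(1/\varepsilon)$. Fix a smooth probability density $\chi$ supported in $B(0,1)$ and positive in its interior. Let
$$r(y)=\frac{3D}{L}\sqrt{1+\|y\|^2}.$$
For independent $Y\sim\nu$ and $U\sim\chi$, let $\rho$ be the law of $Y+r(Y)U$. Since $\|Y\|_\phi\le\sum_j\|Y_j\|_\phi\le C$, we have $\mathrm W_\phi(\nu,\rho)\le C/L$. The density of $\rho$ is
$$\rho(x)=\int\chi_x\,d\nu,\qquad\chi_x(y)=r(y)^{-d}\chi\Big(\frac{x-y}{r(y)}\Big).$$
We claim that
$$\Big|\log\frac{\rho(x)}{\gamma(x)}\Big|\le\frac CL(1+\|x\|^2),\qquad x\in\mathbb R^d.\tag{11}$$

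The function $r$ is $3D/L$-Lipschitz. Hence $\chi_x$ vanishes outside $B(x,2r(x))$, and on this ball $r(y)/r(x)=1+O(1/L)$. There we have $r(x)^d\chi_x(y)=\chi((x-y)/r(x))+O(1/L)$. Consequently,
$$c\,\mathbf 1_{B(x,r(x)/2)}\le r(x)^d\chi_x\le C\,\mathbf 1_{B(x,2r(x))},\qquad\int\chi_x(y)\,dy=1+O(1/L).\tag{12}$$
If $\|x\|\ge\sqrt L$, then Lemma 4 applies to both balls in (12), and (11) follows.

Now let $\|x\|\le\sqrt L$. On the support of $\chi_x$, we have $\gamma(y)/\gamma(x)=e^{O((1+\|x\|^2)/L)}$. By (12),
$$\int\chi_x\,d\gamma=\gamma(x)\,e^{O((1+\|x\|^2)/L)}\ge c\sqrt\varepsilon.$$
The function $\chi_x$ is supported in $B(x,1)$, and its derivatives of order at most $d+2$ are bounded by $CL^C$. Thus $\int\|\xi\|\,|\widehat{\chi_x}(\xi)|\,d\xi\le CL^C$. The one-dimensional couplings give $|\widehat\nu(\xi)-\widehat\gamma(\xi)|\le\varepsilon\|\xi\|$. By Fourier inversion,
$$\Big|\rho(x)-\int\chi_x\,d\gamma\Big|\le C\varepsilon L^C=o(\sqrt\varepsilon/L).$$
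This completes the proof of (11). Lemma 3 and the triangle inequality yield
$$\mathrm W_\phi(\nu,\gamma)\le C/L.\tag{13}$$

Finally, suppose only that $\mathrm{SOW}_{\phi,p}(\nu,\gamma)\le\varepsilon\le1/2$, and let constants depend also on $p$. We pass to the maximum over directions as in [19, Proposition 3.7]. By (F3), $\mathrm W_\phi(\nu,\gamma)\le C$, and the projected distance is $C$-Lipschitz in $\theta$. If $m$ is its maximum, it is at least $m/2$ on a cap of measure at least $cm^{d-1}$. Hence $m\le C\varepsilon^{p/(p+d-1)}$. For small $\varepsilon$, (13) gives $\mathrm W_\phi(\nu,\gamma)\le C/\log(1/\varepsilon)$. For the remaining $\varepsilon$, the bound $\mathrm W_\phi(\nu,\gamma)\le C$ suffices. ∎

### D.4 The lower bound

The perturbation factor in (2) is bounded by one and odd in $x_2$, so $\nu_R$ is a probability density in $\mathcal P_\phi$. Completing the square gives
$$\nu_R(x)-\gamma(x)=(2\pi)^{-d/2}e^{-R^2/4}\,e^{-\|x-Re_1/2\|^2}\sin(Rx_2).$$

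**The projections are close.** Integrate this identity over the hyperplane $\{\theta\cdot x=s\}$. The component of $Re_2$ parallel to this hyperplane has squared length $R^2(1-\theta_2^2)\ge R^2\theta_1^2$. By the formula for the Gaussian characteristic function, the integral has absolute value at most
$$\frac{e^{-R^2/4}}{\sqrt{2\pi}}\exp\Big(-\big(s-\tfrac{R\theta_1}2\big)^2-\big(\tfrac{R\theta_1}2\big)^2\Big)\le e^{-R^2/4}\,\frac{e^{-s^2/2}}{\sqrt{2\pi}}.$$
Lemma 3 in dimension one gives $\overline{\mathrm W}_\phi(\nu_R,\gamma)\le Ce^{-R^2/4}$ for large $R$.

**The measures are far apart.** Put $x_0=Re_1+\frac\pi{2R}e_2$ and $B=B(x_0,\frac1{2R})$. For large $R$, we have $\nu_R\ge\frac32\gamma$ on $B$. The Gaussian density varies by a bounded factor on $B(x_0,1/R)$. So there is $c>0$, independent of $R$, with $\gamma(B^{c/R})\le\frac54\gamma(B)$.

For large $R$, every coupling therefore moves mass at least $\gamma(B)/4\ge e^{-R^2}$ over a distance at least $c/R$. By (1),
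$$\mathrm W_\phi(\nu_R,\gamma)\ge\frac cR\,\omega_\phi(e^{-R^2})\ge\frac{c'}{R^2}.$$
For small $\varepsilon$, take $R^2=8\log(1/\varepsilon)$. Then $\mathrm{SOW}_{\phi,p}(\nu_R,\gamma)\le C\varepsilon^2\le\varepsilon$, which gives the lower bound. It extends to all $\varepsilon\le1/2$ because $\Lambda_\gamma$ is increasing. ∎

## References

[1] E. Bayraktar and G. Guo. Strong equivalence between metrics of Wasserstein type. *Electron. Commun. Probab.* 26, 2021.

[2] S. G. Bobkov and F. Götze. Quantified Cramér-Wold continuity theorem for the Kantorovich transport distance. arXiv:2412.10276, 2024.

[3] N. Bonnotte. *Unidimensional and Evolution Methods for Optimal Transportation*. PhD thesis, Université Paris-Sud, 2013.

[4] C. Borell. The Brunn-Minkowski inequality in Gauss space. *Invent. Math.* 30, 1975.

[5] G. Carlier, A. Figalli, Q. Mérigot, and Y. Wang. Sharp comparisons between sliced and standard 1-Wasserstein distances. Preprint, 2025.

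[6] A. Cholaquidis. Sharp stability for restricted Cramér–Wold projections. arXiv:2612.32456, 2026.

[7] R. A. Davis, E. Mulrow, and S. I. Resnick. Almost sure limit sets of random samples in $\mathbb R^d$. *Adv. Appl. Probab.* 20, 1988.

[8] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Second edition, Springer, 1998.

[9] L. Fisher. Limiting sets and convex hulls of samples from product measures. *Ann. Math. Statist.* 40, 1969.

[10] A. Guha, N. Ho, and X. Nguyen. On excess mass behavior in Gaussian mixture models with Orlicz-Wasserstein distances. arXiv:2301.11496, 2023.

[11] C. Letrouit and Q. Mérigot. Embedding large subsets of Wasserstein spaces into Banach spaces. arXiv:2610.12029, 2026.

[12] N. S. Mendelsohn and A. L. Dulmage. Some generalizations of the problem of distinct representatives. *Canad. J. Math.* 10, 1958.

[13] J. Niles-Weed and J. Shkrob. Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374, 2026.

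[14] G. Pritchard. On the convergence of scaled random samples. *Ann. Probab.* 24, 1996.

[15] J. Rabin, G. Peyré, J. Delon, and M. Bernot. Wasserstein barycenter and its application to texture mixing. In *Scale Space and Variational Methods in Computer Vision*, Springer, 2012.

[16] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 1965.

[17] K.-T. Sturm. Generalized Orlicz spaces and Wasserstein distances for convex-concave scale functions. *Bull. Sci. Math.* 135, 2011.

[18] B. T. Tran and K. Nguyen. Sliced Orlicz-Wasserstein. arXiv:2609.32847, 2026.

[19] A. Zighem. Sharp comparisons of Wasserstein distances with their sliced variants. arXiv:2612.02888, 2026.
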